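# Identification over Poisson ISI Channels with Feedback that Misses Molecules

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noiseless feedback, a deterministic encoder can identify $N$ messages, with $\log\log N$ of order $n$, over a discrete-time Poisson channel (DTPC) with inter-symbol interference (ISI). We ask what remains when the feedback link reports each counted molecule only with a fixed probability $\eta\in(0,1)$. We assume a positive dark current, peak and average power constraints, memory $K\le n$, and ISI for which the Shannon capacity $\mathsf C_n$ of the whole block lies between $n^c$ and $n^{1-c}$ for some $c>0$. For all such channels we prove that $\log\log N=\Theta(\mathsf C_n\log\log n)$. For binomial taps with $K=\lfloor n^\kappa\rfloor$ and $0<\kappa<1$, we obtain the exact law $\log\log N\sim\mathsf C_n\log\log n/\log(1/\eta)$, with a strong converse and explicit asymptotics for $\mathsf C_n$.

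## I. Introduction

In molecular communication (MC), a sender releases molecules and a receiver counts arrivals. The counts are commonly modeled by a DTPC, and late arrivals cause ISI. Many MC receivers only need to decide whether one particular event has occurred. This is the identification (ID) problem of Ahlswede and Dueck [2]. Deterministic ID over the DTPC with growing memory was studied in [1], [4], and its capacity in the memoryless case was recently found in [5].

Feedback changes the scale of ID codes, because it turns channel noise into common randomness [3]. Zhao, Colomer, Boche and Deppe [1] used this to construct codes for deterministic ID with feedback (DIF) over the DTPC with ISI, with $\log\log N$ of order $n$. Their feedback link is motivated by an imaging device that monitors absorbed molecules, and it is assumed to report the counts exactly. Such a device will miss some molecules. The sender must then tell the receiver which ones it saw, through a channel that long ISI may have left with zero Shannon capacity per slot. How many messages can still be identified?

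For finite memoryless channels, ID with noisy feedback was bounded by Ahlswede and Zhang [6], and recently, with a sensing constraint, by Zhao, Boche and Deppe [7]. Their upper bounds involve the mutual information between feedback and output. In our setting that quantity is of order $n$ however strong the ISI is. Equality testing with imperfectly shared randomness is also related [8]. For constant communication, Kundu and Lalonde [9] proved a converse by a singular value decomposition.

In this work we determine the order of $\log\log N$ for every tap profile with $K\le n$ and $n^c\le\mathsf C_n\le n^{1-c}$, assuming positive dark current. For binomial taps we also determine the constant. In this regime, any fixed loss rate sends the DIF capacity to zero. Nevertheless, $\log\log N$ exceeds the Shannon capacity of the block by a factor of order $\log\log n$.

Our code uses binning and hashing as in [3], [6], but applies them only to rare bursts of dark counts. The Poisson tail also produces an iterated logarithm in the low-power transmission capacity [10]. Most of the work is in the converse. It combines an entropic form of hypercontractivity [12], a trace argument in the spirit of Arora, Barak and Steurer [13], and decorrelation by random conditioning [14], [15]. The new ingredients are a sharp entropy inequality for truncated Poisson laws and a recursion that joins these tools without losing a constant factor.

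*Outline:* Section II gives the model and the results, Section III the proofs, and Section IV some open cases.

## II. System Model and Main Results

We use the channel of [1]. The taps $p_0,\dots,p_K\ge0$ sum to one and may depend on $n$, and $K\le n$. An input $x\in\mathbb R^n$, extended by zeros, gives the intensities and counts
$$
\Lambda_t(x)=\lambda_0+T_s\sum_{k=0}^Kp_kx_{t-k},\qquad Y_t\sim\mathrm{Pois}(\Lambda_t),\qquad 1\le t\le n+K.
$$
The power constraints are
$$
0\le x_t\le\hat E,\qquad \sum_tx_t\le n\bar E. \tag{1}
$$
The constants $\lambda_0,T_s,\hat E,\bar E$ are fixed and positive. We put $E=\min\{\hat E,\bar E\}$ and $\bar\lambda=\lambda_0+\hat ET_s$. Logarithms are natural. The Shannon capacity of the block without feedback is
$$
\mathsf C_n=\sup I(X^n;Y^{n+K}),
$$
where the supremum is over laws on inputs satisfying (1).

The feedback link reports each count, including each dark count, independently with a fixed probability $\eta\in(0,1)$. Thus the sender sees $Z_t\sim\mathrm{Bin}(Y_t,\eta)$ after slot $t$.

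**Definition 1.** An $(n,N,K,\lambda_1,\lambda_2)$ DIF code with detection probability $\eta$ consists of strategies $x_t=f_i^t(Z^{t-1})$ that always satisfy (1), and sets $\mathcal D_i\subset\mathbb N_0^{n+K}$, for $i\in[N]$. The output laws $P_i$ must satisfy
$$
P_i(\mathcal D_i^c)\le\lambda_1,\qquad P_i(\mathcal D_{i'})\le\lambda_2\quad(i\ne i').
$$

We fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$ and write $N_\eta$ for the largest such $N$.

**Theorem 2.** *If $n^c\le\mathsf C_n\le n^{1-c}$ for a fixed $c>0$, then*
$$
\log\log N_\eta=\Theta(\mathsf C_n\log\log n).
$$
*In particular, flat taps $p_k=1/(K+1)$ with $K=\lfloor n^\kappa\rfloor$ and $0<\kappa<1$ give $\log\log N_\eta=\Theta(n^{1-2\kappa/3}\log\log n)$.*

Binomial taps describe a molecule that passes $K$ stages, each of which delays it by one slot with probability $1/2$.

**Theorem 3.** *Let $p_k=\binom Kk2^{-K}$, with $K=\lfloor n^\kappa\rfloor$ and $0<\kappa<1$. Then*
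$$
\log\log N_\eta\sim\frac{\mathsf C_n\log\log n}{\log(1/\eta)},\qquad
\mathsf C_n\sim\frac{\sqrt2}{6\pi}\,\frac{n(\log K)^{3/2}}{\sqrt K}.
$$

Both theorems remain true if the encoder chooses its strategy at random.

The constant has a simple interpretation. A burst of $k$ counts has probability about $e^{-k\log k}$, so its position carries about $k\log k$ nats. The feedback link sees the whole burst with probability $\eta^k$. Pointing it out among the receiver's bursts therefore costs only about $k\log(1/\eta)$ nats. The largest bursts in a block have $\log k\sim\log\log n$.

## III. Proof of Main Results

Throughout, $n$ is large, and constants may depend on the fixed parameters. The notation $\tilde O$ hides fixed powers of $\log n$. For a vector $r$, $\mathrm{Pois}(r)$ is the product Poisson law. Both theorems follow from a coding lemma and a converse lemma.

**Lemma 4.** *Suppose that a transmission code without feedback has maximal error $o(1)$ and at least $e^{\mathsf T}$ codewords in $[0,E]^n$, all zero in the first $\lceil n/\log n\rceil$ slots. If $n^c\le\mathsf T\le n^{1-c}$ for a fixed $c>0$, then*
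$$
\log\log N_\eta\ge(1-o(1))\,\mathsf T\,\frac{\log\log n}{\log(1/\eta)}.
$$

A *$(\mathsf B,\rho,\vartheta)$-cover* is a set of at most $e^{\mathsf B}$ vectors in $[\lambda_0,\bar\lambda]^{n+K}$ such that, for every $x\in[0,\hat E]^n$, some member $r$ satisfies
$$
\|\Lambda(x)-r\|_2^2\le\rho,\qquad \Lambda_t(x)\ge\vartheta r_t\quad\text{for all }t.
$$
The second condition always holds with $\vartheta=\lambda_0/\bar\lambda$. Clipping vectors to $[\lambda_0,\bar\lambda]$ only improves an approximation, and we do so without comment.

**Lemma 5.** *Fix $\vartheta\in(0,1]$ and $c,\epsilon>0$, and put $\theta=1-\vartheta(1-\eta)$. If a $(\mathsf B,\rho,\vartheta)$-cover exists with $\mathsf B\ge n^c$, then, even for randomized encoders,*
$$
\log\log N_\eta\le\big[(1+\epsilon)\mathsf B+C_\epsilon\rho\big]\frac{\log\log n}{\log(1/\theta)}.
$$

Any transmission code with $e^{\mathsf T}$ words and vanishing error, and any cover, satisfy
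$$
(1-o(1))\mathsf T-1\le\mathsf C_n\le\mathsf B+\rho/\lambda_0. \tag{2}
$$
The left side is Fano's inequality. For the right side, compare each output law with the uniform mixture of the laws $\mathrm{Pois}(r)$, using $D(\mathrm{Pois}(a)\|\mathrm{Pois}(a'))\le(a-a')^2/a'$.

### A. Proof of Theorem 2

We balance packing size against distance, as in [11]. Consider the vectors $\Lambda(x)$ for inputs $x\in[0,E]^n$ supported on the last $\lceil n/2\rceil$ slots. Let $\mathsf P(\rho)$ be the largest number of them with pairwise squared distances above $\rho$. Let $\rho_*$ be the least positive integer with $\mathsf P(\rho_*)<e^{\rho_*/(16\bar\lambda)}$.

A maximal packing covers these vectors with squared radius $\rho_*$. Every input in $[0,\hat E]^n$ is $\hat E/E$ times the sum of one such input and a shift of another. By linearity, there is a cover with
$$
\mathsf B=\rho_*/(8\bar\lambda),\qquad\rho=4(\hat E/E)^2\rho_*,\qquad\vartheta=\lambda_0/\bar\lambda.
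$$
Thus $\rho_*=\Omega(\mathsf C_n)\to\infty$ by (2).

The Bhattacharyya coefficient of $\mathrm{Pois}(\Lambda)$ and $\mathrm{Pois}(\Lambda')$ is
$$
\exp\big(-\tfrac12\|\sqrt\Lambda-\sqrt{\Lambda'}\|_2^2\big)\le\exp\big(-\|\Lambda-\Lambda'\|_2^2/(8\bar\lambda)\big). \tag{3}
$$
By minimality of $\rho_*$ and the union bound, there is a code with $\mathsf T=(\rho_*-1)/(16\bar\lambda)$ and vanishing maximal error. Now (2) gives $\rho_*=\Theta(\mathsf C_n)$, and Lemmas 4 and 5 prove the first claim.

For flat taps, put $w=\lceil K^{2/3}\rceil$. We have $|\Lambda_{t+1}-\Lambda_t|=O(1/K)$. Round $\Lambda$ at every $w$-th slot to a multiple of $w/K$, and hold that value for $w$ slots. Each successive value has $O(1)$ possibilities. This gives a cover with $\mathsf B,\rho=O(n/w)$.

For a code, alternate $K+1$ active slots with $K+1$ silent slots. Fill each active part with windows of length $2w$. In each window, send $E$ in one half and $0$ in the other, with the order determined by a bit. All windows release the same amount, so the intensity within a window depends only on its own bit. Changing that bit contributes $\Omega(w^3/K^2)=\Omega(1)$ to the squared distance. A Gilbert–Varshamov code and (3) give $\mathsf T=\Omega(n/w)$. Hence $\mathsf C_n=\Theta(nK^{-2/3})$. ∎

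### B. Proof of Theorem 3

Put $u_*=\frac14\log K$, $\xi_u=\sqrt{8u/K}$ and
$$
\mathsf A=\frac n\pi\int_0^{u_*}\xi_u\,du=\frac{\sqrt2}{6\pi}\frac{n(\log K)^{3/2}}{\sqrt K}.
$$
On $[-\pi,\pi]$, the Fourier transform satisfies $|\hat p(\xi)|=\cos^K(\xi/2)\le e^{-K\xi^2/8}$.

*The cover.* For $0\le u\le\log K$, let $\chi$ be even, zero for $|\xi|\le\xi_u$, one for $|\xi|\ge\xi_u+K^{-1/2}$, and linear in between. Let $g$ be the sequence with transform $\chi\hat p$, and put $t_0=\lfloor K/2\rfloor$. The derivative of $e^{it_0\xi}\chi\hat p$ vanishes for $|\xi|<\xi_u$ and is $O((\sqrt K+K|\xi|)e^{-K\xi^2/8})$ elsewhere. Parseval's identity gives
$$
\|g\|_2=O(K^{-1/4}e^{-u}),\qquad\|(t-t_0)g_t\|_2=\tilde O(K^{1/4}e^{-u}).
$$
Cauchy–Schwarz with weight $1+(t-t_0)^2/K$ yields $\|g\|_1=\tilde O(e^{-u})$.

Periodize modulo $n+K$. Every vector $\Lambda(x)-\lambda_0$ is then within sup-distance $Ae^{-u}$ of the real space spanned by the frequencies $|\xi|\le\xi_u+K^{-1/2}$. Here $\hat ET_s\le A=\tilde O(1)$. This space has dimension
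$$
d_u\le\frac{n+K}{\pi}(\xi_u+K^{-1/2})+1.
$$

Let $u_j=j\sqrt{\log K}$ and $\epsilon_j=Ae^{-u_j}$. Starting from $\{0\}$, refine a $2\epsilon_{j-1}$-net of these vectors to a $2\epsilon_j$-net. To do so, cover the ball of radius $3\epsilon_{j-1}$ around each old point, within the $j$-th space, by balls of radius $\epsilon_j$. By volume, $(7\epsilon_{j-1}/\epsilon_j)^{d_{u_j}}$ balls suffice. Stop when $\epsilon_j\le K^{-1/4}$. The result is a cover with
$$
\mathsf B=\sum_jd_{u_j}\big(\sqrt{\log K}+\log7\big)\le(1+o(1))\mathsf A,\qquad\rho=O(n/\sqrt K)=o(\mathsf A).
$$
The sup-distance tends to zero, so any fixed $\vartheta<1$ is allowed.

*The code.* After the silent slots, use a cyclic prefix of length $K$ and a block of length $d=n-\lceil n/\log n\rceil-K$. Let $\mathcal V\subset\mathbb R^d$ be spanned by the frequencies $|\xi|\le\xi_{u_*}$, and put $m=\dim\mathcal V$. Let $G$ be an isotropic Gaussian in $\mathcal V$ with variance $\sigma^2=d/(m\log^2n)$ per dimension. Each coordinate of $G$ has variance $\log^{-2}n$, so $E/2+G\in[0,E]^d$ with probability at least $1/2$.

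The density of $T_s\,p*G$ on $\mathcal V$ is at most $\prod_\xi(T_s\sigma|\hat p(\xi)|)^{-1}$. A ball of radius $\sqrt m\log n$ has volume at most $(C\log n)^m$. Hence a maximal $\sqrt m\log n$-separated set of admissible intensities has logarithmic size at least
$$
\sum_{|\xi|\le\xi_{u_*}}\big(u_*-K\xi^2/8\big)-O(m\log\log n)=(1-o(1))\mathsf A.
$$
Here we used $\log\sigma=u_*-O(\log\log n)$ and $\log|\hat p(\xi)|=-K\xi^2/8+o(1)$ in this band. The projection of $Y-\Lambda$ onto $\mathcal V$ has mean squared norm at most $\bar\lambda m$. Nearest-neighbor decoding therefore has maximal error $O(\log^{-2}n)$.

By (2), $\mathsf C_n\sim\mathsf A$. Apply Lemmas 4 and 5, and then let $\epsilon\to0$ and $\vartheta\to1$. ∎

### C. Proof of Lemma 4

Fix $\epsilon\in(0,1)$. Put $k=\lfloor\log n/(\log\log n)^2\rfloor$ and $\zeta=\Pr\{\mathrm{Pois}(\eta\lambda_0)=k\}$. Then $\log(1/\zeta)\sim k\log\log n=o(\log n)$. Set
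$$
m=\frac{(1-\epsilon)\mathsf T}{k\log(1/\eta)},\qquad n_1=\lfloor m/\zeta\rfloor\le n/\log n.
$$
During the first $n_1$ silent slots, the sender records $U_t=\mathbb 1\{Z_t=k\}$. With probability $1-o(1)$, the string $U$ has at least $(1-\epsilon)m$ ones. Call such strings *typical*. Each has probability at most $e^{-\mathsf H}$, where $\mathsf H=(1-\epsilon)m\log(1/\zeta)$.

Let $\sigma_t=-\log P(U_t|Y_t)$. If $U_t=1$, then
$$
\sigma_t\le k\log\frac1\eta+(Y_t-Z_t)\log\frac1{1-\eta},
$$
and $Y_t-Z_t$ is Poisson and independent of $Z_t$. The event $U_t=0$ contributes at most $\zeta$ to each of $\mathbb E\sigma_t$ and $\mathbb E\sigma_t^2$, because $(1-p)|\log(1-p)|^j\le p$ for $j=1,2$.

Thus $\sum_t\sigma_t$ has mean at most $(1-\epsilon+o(1))\mathsf T$ and variance $O(k\mathsf T)$. With probability $1-o(1)$, $U$ lies in a list of at most $e^{(1-\epsilon/2)\mathsf T}$ strings determined by $Y^{n_1}$. Random binning gives a fixed map into $\lfloor e^{\mathsf T}/n\rfloor$ bins such that the bin and $Y^{n_1}$ determine $U$ with error $o(1)$.

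Choose independent uniformly random functions $h_i:\{0,1\}^{n_1}\to[n]$. For $i\ne i'$, consider the mass of the typical strings on which $h_i=h_{i'}$. By Hoeffding's inequality, it exceeds $2/n$ with probability at most $\exp(-2e^{\mathsf H}/n^2)$. We can therefore fix $N=\lfloor\exp(e^{\mathsf H}/n^2)\rfloor$ functions for which this happens for no pair.

For message $i$, the sender transmits the bin of $U$ and $h_i(U)$. The receiver recovers $U$ and accepts $i'$ if the transmitted hash equals $h_{i'}(U)$. Both errors vanish, and $\log\log N\sim\mathsf H$. Let $\epsilon\to0$. ∎

### D. Technical Tools for Lemma 5

The aim is Lemma 11, which counts the laws obtainable by adding Poisson noise to a law of bounded density. Lemma 10 first finds a rough model of such a law. Lemma 9 then turns a rough model into an approximation in total variation, at the price of a little more noise.

Put
$$
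q=\lceil\log n\rceil,\qquad\omega=\lceil e^{\sqrt{\log n}}\rceil.
$$
Thus $\omega=n^{o(1)}$, but $\omega$ exceeds every fixed power of $\log n$. The parameter $b$ always satisfies $b\ge n^c$. All estimates are uniform over the laws considered.

Conditional divergences are averaged under their first argument. In $D(Q_{V|W}\|\pi)$, the corresponding conditional of $\pi$ is understood. We often use that, for a measure $\nu$ and laws $P,R$,
$$
\nu\{\nu<\delta R\}\le\delta,\qquad\mathbb E_P[\log(P/R)]_+\le D(P\|R)+1.
$$

Let $\pi=\pi_V\otimes T$ be the joint law of the input and output of a finite channel $T$. For a law $Q\ll\pi$, write $D_V,D_W,D_{VW}$ for its marginal and joint divergences from $\pi$. Put $D_{V|W}=D_{VW}-D_W$ and $D_{W|V}=D_{VW}-D_V$.

**Definition 6.** For $\alpha\ge1$ and $\beta\ge0$, the law $\pi$ is *$(\alpha,\beta)$-dissipative* if $D_V\le\alpha D_{V|W}+\beta D_{W|V}$ for all $Q\ll\pi$. Equivalently,
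$$
D_W\le(1-1/\alpha)D_V+(1+\beta/\alpha)D_{W|V}. \tag{4}
$$

**Lemma 7.** *Products of $(\alpha,\beta)$-dissipative laws are $(\alpha,\beta)$-dissipative. Further, suppose that $D_V\le\alpha_0D_{V|W}$ for all laws of the form $Q_V\otimes T$, with $\alpha_0\ge1$, and that all nonzero $\pi(v|w)$ are at least $e^{-M}$. Then $\pi$ is $\big((1+\delta)\alpha_0,\,2\alpha_0(M+2)/\delta\big)$-dissipative for $0<\delta\le1$.*

*Proof.* The defining inequality is $(1+\beta)D_V+\alpha D_W\le(\alpha+\beta)D_{VW}$. For a product, apply it to $(V_t,W_t)$ given all earlier pairs, and sum. The chain rule and convexity give the first claim.

For the second, regard $\Phi=D_{V|W}$ as a function of the vector $\sqrt Q$, allowing unnormalized $Q$. Put $s=Q(v|w)/\pi(v|w)\le e^M$. We use
$$
s\log^2s\le(2+\log_+s)(s\log s-s+1).
$$
With $s=e^x$, this follows from $e^{-x}\ge1-x+x^2/2$ for $x\le0$, and from $(2+x)e^{-x}\ge2-x$ for $x\ge0$. Hence
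$$
\|\nabla\Phi\|_2^2=4\sum Q\log^2s\le4(M+2)\Phi,
$$
so $\sqrt\Phi$ is $\sqrt{M+2}$-Lipschitz. Since $\|\sqrt Q-\sqrt{Q_V\otimes T}\|_2^2\le D_{W|V}$,
$$
D_V/\alpha_0\le\Phi(Q_V\otimes T)\le(1+\delta)\Phi(Q)+(1+1/\delta)(M+2)D_{W|V}.\qquad∎
$$

We record one consequence. Suppose that each factor of a product has $M=\tilde O(1)$ and satisfies $D_W\le\varepsilon D_V$ for laws $Q_V\otimes T$, where $\varepsilon\le1/2$. Taking $\alpha_0=1/(1-\varepsilon)$ and $\delta=b^{-1/2}$ gives, for every $Q\ll\pi$,
$$
D_W\le(\varepsilon+b^{-1/2})D_V+\tilde O(\sqrt b)\,D_{W|V}. \tag{5}
$$

The next lemma is the source of the factor $\log\log n$ in the converse.

**Lemma 8.** *Let $X,X'$ be independent Poisson variables with means $a,a'$ in a fixed compact subset of $(0,\infty)$, and put $\theta=a/(a+a')$. The law $\pi$ of $V=\min(X,q)$ and $W=\min(X+X',q)$ is $(\alpha,\tilde O(1))$-dissipative with*
$$
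\alpha=(1+o(1))\frac{\log q}{\log(1/\theta)}.
$$

*Proof.* Nonzero atoms of $\pi$ are at least $e^{-O(q\log q)}$. By Lemma 7 with $\delta=1/\log n$, it suffices to treat $Q=Q_V\otimes T$. Put $f=Q_V/\pi_V$, $h=\mathbb E_\pi(\sqrt f-1)^2$ and $\Psi(x,y)=x\log(x/y)-x+y$. Then
$$
D_V=\sum_v\pi_V(v)\Psi(f(v),1),\qquad
\Phi:=D_{V|W}=\sum_{v,w}\Psi\big(Q(v,w),Q_W(w)\pi(v|w)\big).
$$

The identity $\mathbb E[(1+z/a)^X\mid X+X'=y]=(1+z/(a+a'))^y$ shows that conditional expectation has singular values $\theta^{j/2}$ in the Charlier bases. Since $\Psi(x,y)\ge(\sqrt x-\sqrt y)^2$,
$$
\Phi\ge\mathbb E_\pi\mathrm{Var}_\pi(\sqrt f\mid W)\ge(1-\theta)\mathrm{Var}_\pi\sqrt f\ge(1-\theta)h/2.
$$

We split the sum for $D_V$ into three parts. Values with $\log f(v)\le\sqrt{\log q}$ contribute $O(h\sqrt{\log q})$, since $\Psi(f,1)=O((1+\log_+f)(\sqrt f-1)^2)$. All other values satisfy
$$
\sqrt{\log q}<\log f(v)\le\log(1/\pi_V(v)).
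$$
They therefore tend to infinity uniformly, and $\log f(v)\le(1+o(1))v\log v$. Those with $Q_V(v)\le hv^{-3}$ contribute $O(h)$ in total.

For each remaining $v$, let $I_v=[v,\min(q,v+\sqrt v)]$, and put
$$
x_v=\sum_{w\in I_v}Q(v,w)=(1-o(1))Q_V(v),\qquad y_v=\sum_{w\in I_v}Q_W(w)\pi(v|w).
$$
For $w\in I_v$,
$$
\pi(v|w)\le\frac{\pi_V(v)}{\pi_W(w)}\le2e^{a'}\theta^v\Big(\frac w{a+a'}\Big)^{w-v}=\theta^{(1-o(1))v}.
$$
Also, $f\le2+2(\sqrt f-1)^2$ gives $Q_W(w)\le2\pi_W(w)+2h$. As $h<v^3Q_V(v)$, we get $y_v/Q_V(v)\le2/f(v)+\theta^{(1-o(1))v}$. By the log-sum inequality, row $v$ of $\Phi$ is at least
$$
\Psi(x_v,y_v)\ge(1-o(1))Q_V(v)\min\Big\{\log f(v),\,v\log\frac1\theta\Big\}
\ge(1-o(1))\frac{\log(1/\theta)}{\log q}Q_V(v)\log f(v).
$$
The contribution of $v$ to $D_V$ is at most $Q_V(v)\log f(v)$. Summing the three parts proves the lemma. ∎

**Lemma 9.** *Let $\pi=\pi_V\otimes T$ be $(\alpha,\beta)$-dissipative, with $\beta=\tilde O(\alpha)$ and $\min\pi_V\ge e^{-n^2}$. Fix a law $R$ of $V$ and numbers $a\ge0$, $\Delta\ge\log n$. There are a set $\mathcal G$ of pairs and a list $\mathcal L$ of nonnegative measures, depending only on these data, with*
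$$
\log\log|\mathcal L|\le\alpha a+\tilde O(\alpha\Delta),
$$
*such that the following hold for every law $\mu$ and every measure $0\le\nu\le\min(\mu,e^\Delta R)$.*

*(a) The $W$-marginal of $(\nu\otimes T)\mathbb 1_{\mathcal G}$ is within $n^{-10}$ in $\ell_1$ of a member of $\mathcal L$.*

*(b) The pairs outside $\mathcal G$ with $\mu(v|w)\le e^a\pi(v|w)$ have $(\nu\otimes T)$-mass at most $2n^{-2}$.*

*Proof.* All posteriors are taken through $T$. Put $a'=a+5\Delta$. Let $\mathcal G$ consist of the pairs in the support of $R\otimes T$ with $R(v|w)\le e^{a'}\pi(v|w)$.

Outside mass $2n^{-2}$, we have $R(v)\le n^2\nu(v)\le n^2\mu(v)$ and $RT(w)\ge e^{-\Delta}\nu T(w)\ge e^{-\Delta}n^{-2}\mu T(w)$. Then $R(v|w)\le e^{5\Delta}\mu(v|w)$, which proves (b).

For (a), consider the matrix
$$
A(w,v)=\sqrt{R(v)/RT(w)}\;T(w|v)\,\mathbb 1_{\mathcal G}(v,w).
$$
It is entrywise dominated by the matrix of a conditional expectation, so $\|A\|\le1$. Choose an even $m=\tilde O(\alpha)$ with $m\ge2(\alpha+\beta)+4\alpha\log n$. We claim that
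$$
\log\operatorname{tr}(A^*A)^{2m}\le\alpha a'+1. \tag{6}
$$

The trace is the total weight $\prod_iT(w_i|v_{i-1})R(v_i|w_i)$ of the closed walks $v_0,w_1,v_1,\dots,v_{2m}=v_0$ whose edges lie in $\mathcal G$. Assume it is positive, and normalize the weights to a law $Q$. For $i\le m$, let $\delta_i$ be the divergence of the step $(W_i,V_i)$, given the preceding walk, from the kernel $T(w_i|v_{i-1})R(v_i|w_i)$. Put $\delta=\sum_{i\le m}\delta_i$.

The two halves of the walk have the same law and share $(V_0,V_m)$. Submodularity of entropy gives
$$
\log\operatorname{tr}(A^*A)^{2m}=H(Q)+\mathbb E_Q\log(\text{weight})\le I(V_0;V_m)-2\delta. \tag{7}
$$

Let $h_i=D(Q_{V_i|V_0}\|\pi_V)$, so $h_0\le n^2$. Apply (4) to $(V_{i-1},W_i)$ given $V_0$. Then use $R(v|w)\le e^{a'}\pi(v|w)$ for the move to $V_i$. This gives
$$
h_i\le(1-1/\alpha)h_{i-1}+a'+(1+\beta/\alpha)\delta_i.
$$
Unroll the recursion and average over $m/2<i\le m$. Some such $i$ satisfies
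$$
h_i\le1+\alpha a'+2(\alpha+\beta)\delta/m\le1+\alpha a'+\delta.
$$
Comparing the rest of the half-walk with the Markov kernel gives $I(V_0;V_m|V_i)\le\delta$. Hence $I(V_0;V_m)\le h_i+\delta$, and (7) proves (6).

By (6), at most $\exp\{\alpha a+\tilde O(\alpha\Delta)\}$ singular values of $A$ exceed $n^{-11}e^{-\Delta}$. The marginal in (a) equals $\sqrt{RT}\cdot A(\nu/\sqrt R)$, and $\|\nu/\sqrt R\|_2^2\le e^\Delta$. Discard the smaller singular values and take a Euclidean $n^{-11}$-net of the remaining ball. Multiplication by $\sqrt{RT}$ is a contraction from $\ell_2$ to $\ell_1$. Taking positive parts gives the list. ∎

**Lemma 10.** *Let $\pi$ be a product law of $(V',V)$ with at most $2n$ factors. Suppose that each factor has marginals of full support on $\{0,\dots,q\}$, has nonzero atoms at least $e^{-\tilde O(1)}$, and is $(\alpha,\beta)$-dissipative with $\alpha,\beta=\tilde O(1)$. There is a list $\mathcal M$ of laws with*
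$$
\log\log|\mathcal M|\le(1+o(1))\alpha b
$$
*and the following property. If $P=P_{V'}\otimes\pi_{V|V'}$ and $P_{V'}\le e^b\pi_{V'}$, then some $R\in\mathcal M$ satisfies $P(V)\le e^{\tilde O(b/\omega)}R(V)$ with $P$-probability $1-o(1)$.*

*Proof.* Put
$$
L=\omega^3,\qquad J=(1+1/\log n)\alpha b,\qquad\Delta=(J/L)\log n.
$$
Assign the coordinates independently and uniformly to blocks $B_1,\dots,B_L$, and let $S_\ell=B_1\cup\dots\cup B_\ell$. For disjoint sets write
$$
\imath(B|S)=\log\frac{P(V_B|V_S)}{\pi(V_B)}.
$$
Its mean is nonnegative and nondecreasing in $S$.

*Step 1: a level with weak correlations.* For any $Q\ll P$, dissipativity on a set $B$, applied given $V_{B^c}$, yields
$$
D(Q_{V_B|V_{B^c}}\|\pi)\le\alpha D(Q_{V'_B|V}\|\pi)+(\beta+1)D(Q\|P). \tag{8}
$$
Let $j(\ell)=\sum_t\mathbb E\,\imath(t|S_\ell\setminus t)$, which is nondecreasing. Taking $Q=P$ and singletons in (8) gives $j(L)\le\alpha D(P_{V'|V}\|\pi)\le J$. Hence some $L'\in\{L-i\omega:0\le i<\omega\}$ satisfies $j(L')-j(L'-\omega)\le J/\omega$.

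Put $O=S_{L'}$, $F=S_\omega$ and
$$
\tau=\log\frac{P(V_F|V_{O\setminus F})}{\prod_{t\in F}P(V_t|V_{O\setminus F})}.
$$
The chain rule and monotonicity give
$$
\mathbb E\tau\le\frac\omega L\big[j(L')-j(L'-\omega)\big]\le\frac JL,\qquad
\mathbb E\,\imath(O^c|O)\le\frac J\omega. \tag{9}
$$

*Step 2: a good partition.* Let $(B,\varepsilon)$ be either $(F,\omega/L)$ or $(B_\ell,1/L)$ with $\ell\le L'$. We claim that
$$
\Pr\{\imath(B|O\setminus B)>\varepsilon J\}<1/n. \tag{10}
$$
Otherwise, condition the joint law of $(V',V,B,O)$ on this event. The resulting law $Q$ has density at most $n$ with respect to the original. Gibbs' inequality and (8) give
$$
\varepsilon J<\alpha D(Q_{V'_B|V,B,O}\|\pi)+\tilde O(1).
$$
Given $(V,O)$, the map $V'_O\mapsto(B,V'_B)$ is originally an erasure channel with retention probability $\varepsilon L/L'$. Apply (5) with the product reference $\pi_{V'_O|V}$. Since $D(Q_{V'|V,O}\|\pi)\le b+\log n$, we obtain
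$$
\varepsilon J<\varepsilon\alpha b(1+2/\omega)+\tilde O(\sqrt b).
$$
This contradicts the choice of $J$, because $\varepsilon\ge\omega^{-3}$ and $b\ge n^c$.

Define
$$
\Gamma=\tau_+/\Delta+2\cdot\mathbb 1\{\imath(F|O\setminus F)>\omega J/L\}.
$$
By (9) and (10), $\mathbb E\Gamma=o(1)$. The variables $\mathbb E[\Gamma\mid V,S_\ell,\dots,S_L]$ form a reverse martingale. By (10) and Doob's maximal inequality, with probability $1-o(1)$,
$$
\imath(B_\ell|O\setminus B_\ell)\le J/L,\qquad
\mathbb E[\Gamma\mid V,S_\ell,\dots,S_L]\le1\qquad(\omega\le\ell\le L'). \tag{11}
$$
In this conditional expectation, $F$ contains each element of $S_\ell$ independently with probability $\omega/\ell$.

Fix a partition for which (11) and $\imath(O^c|O)\le(J/\omega)\log n$ hold with $P$-probability $1-o(1)$. Let $G$ be the set of $v_O$ satisfying (11).

*Step 3: adding a block.* For $\omega\le\ell\le L'$ and each value $z$ of $V_{O\setminus S_\ell}$, we construct a law $R_{\ell,z}$ on the coordinates $S_\ell$. It will be specified by $\mathrm{len}_\ell$ bits, given $\pi$, the partition and the parameters. It will satisfy
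$$
P(v_{S_\ell}|z)\le e^{22\Delta}R_{\ell,z}(v_{S_\ell}) \tag{12}
$$
on a set $G_\ell\subset G$ with $P(G\setminus G_\ell)\le3\ell/n$.

For $\ell=\omega$, (11) gives $\tau\le\Delta$. Take the product of the conditional marginals, rounded up to multiples of $n^{-2}$ and renormalized. Thus $\mathrm{len}_\omega\le n^2$.

For the induction step, fix $z$ on $O\setminus S_{\ell+1}$. Write $\mu=P(\cdot|z)$ as a law of $(x,y)=(v_{S_\ell},v_{B_{\ell+1}})$. Call $(x,y)$ *fine* if $(x,y,z)\in G_\ell$ and $\mu(x)\le n\mu(x|y)$. Let $G'$ consist of the fine pairs with $\mu(\text{fine}\mid x)\ge1/n$. These two restrictions discard $\mu$-mass at most $2/n$.

By (11), fine pairs satisfy $\mu(y|x)\le e^{J/L}\pi(y)$. For each $x$ occurring in $G'$, its fine partners therefore have $\pi$-mass at least $e^{-J/L}/n$. Draw $m=\lceil n^3e^{J/L}\rceil$ independent strings $y_i$ from $\pi$. There are fewer than $e^{n^2}$ strings $x$, so some draw contains a fine partner for every such $x$. Put
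$$
R'(x,y)=\pi(y)\,\frac1m\sum_{i=1}^mR_{\ell,(y_i,z)}(x),
$$
using $\pi$ as the model for conditions of probability zero. On $G'$,
$$
\mu\le nm\,e^{22\Delta+J/L}R'\le e^{23\Delta}R'.
$$

*Step 4: restoring the accuracy.* Let $T$ erase each coordinate of $S_{\ell+1}$ independently with probability $\gamma=\omega/(\ell+1)\ge\omega^{-2}$. One coordinate satisfies $D_{V|W}=\gamma D_V$ for laws $Q_V\otimes T$. By Lemma 7, the product is $((1+1/\log n)/\gamma,\tilde O(1/\gamma))$-dissipative. Apply Lemma 9 with $R'$, with $a=\omega J/L$, and with $23\Delta$ in place of $\Delta$. A member of its list is specified by at most
$$
\exp\big\{(1+1/\log n)(\ell+1)J/L+\tilde O(J/\omega)\big\} \tag{13}
$$
bits.

Take any $G''\subset G'$ with $g=\mu(G'')\ge1/n$, and put $\nu=\mu\mathbb 1_{G''}$. By (11), for each $v\in G''$ the inequality $\mu(v|W)\le e^a\pi(v|W)$ holds with probability at least $1/2$. So Lemma 9(b) gives $(\nu\otimes T)(\mathcal G)\ge g/4$. Normalize $(\nu\otimes T)\mathbb 1_{\mathcal G}$ to a law $Q$. Gibbs' inequality and (11) yield
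$$
\mathbb E_Q\log\frac{Q(V|W)}{\prod_tQ(V_t|W)}
\le D(Q_{V|W}\|\mu_{V|W})+\mathbb E_Q\tau\le\log(4n)+4\Delta.
$$
Hence the logarithm on the left is at most $20\Delta$ with $Q$-probability at least $3/4$.

Apply Lemma 9(a) to $\nu\mathbb 1\{v_t=u\}$ for every coordinate $t$ and symbol $u$. After normalization, $O(nq)$ list members specify laws $\hat Q_t$ with $\|\hat Q_t-Q_{V_tW}\|_1\le n^{-8}$. With $Q$-probability $1-o(1)$, all ratios $\hat Q_t(V_t,W)/Q(V_t,W)$ and $\hat Q_t(W)/Q(W)$ lie in $[1-1/n,1+1/n]$. Fix a coordinate $t_0$. With $Q$-probability at least $1/2$,
$$
\hat R(v,w):=\hat Q_{t_0}(w)\prod_t\hat Q_t(v_t|w)\ge e^{-21\Delta}Q(v,w)\ge e^{-21\Delta}\mu(v)T(w|v).
$$
These pairs have $(\nu\otimes T)$-mass at least $g/8$. Summing over $w$ shows that $\hat R(v)\ge e^{-21\Delta}\mu(v)/16$ on a subset of $G''$ of mass at least $g/16$.

Start with $G''=G'$, remove this subset, and repeat. After $O(\log n)$ rounds, less than $1/n$ of the mass remains. The average of the resulting laws $\hat R$ satisfies (12) at level $\ell+1$.

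*Step 5: counting.* The length $\mathrm{len}_{\ell+1}$ is at most $m\,\mathrm{len}_\ell$ plus $\tilde O(n)$ times (13). The term introduced at level $\ell$ is later multiplied by $m^{L'-\ell}\le(2n^3)^Le^{(L-\ell)J/L}$. Therefore
$$
\log\mathrm{len}_{L'}\le(1+1/\log n)J+\tilde O(J/\omega)+O(L\log n)=(1+o(1))\alpha b.
$$
The partition and $L'$ take $\tilde O(n)$ further bits. The law $R=R_{L'}\otimes\pi_{V_{O^c}}$ has the required property. ∎

**Lemma 11.** *Fix $\theta\in(0,1)$ and $\epsilon>0$. For each $r\in[\lambda_0,\bar\lambda]^{n+K}$ there is a list $\mathcal L_r$ with*
$$
\log\log|\mathcal L_r|\le(1+\epsilon)\,b\,\frac{\log\log n}{\log(1/\theta)}
$$
*and the following property. For every law $P'\le e^b\,\mathrm{Pois}(\theta r)$, the restriction of $P'*\mathrm{Pois}((1-\theta)r)$ to $\{\max_ty_t<q\}$ is within $o(1)$ in $\ell_1$ of a member of $\mathcal L_r$.*

*Proof.* Fix an integer $k\ge2$ and put $s=\theta^{1/k}$. Define a reference law $\pi$ as follows. Draw $Y\sim\mathrm{Pois}(r)$ and give each molecule $k$ independent Bernoulli$(s)$ marks. In each slot, draw an independent uniform index $i_t\in[k]$. Let $V'_t$ count the molecules whose marks are all one, and let $V_t$ count those whose $i_t$-th mark is one.

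Then $V'$, $V-V'$ and $Y-V$ are independent Poisson vectors with means $\theta r$, $(s-\theta)r$ and $(1-s)r$. Let $P$ be $\pi$ reweighted by $P'(V')/\pi(V')$. Its $Y$-marginal is the law to be approximated.

We first show that, for some $a=b/k+\tilde O(\sqrt b)$,
$$
P\big\{\max_tY_t<q,\ P(V|Y)>e^a\pi(V|Y)\big\}<1/n. \tag{14}
$$
Suppose this event has probability at least $1/n$, and let $Q$ be $P$ conditioned on it. Given $Y$, each slot has $k$ mark vectors, independent under $\pi$. Revealing $i_t$ and the $i_t$-th vector contracts divergence from $\pi$ by the factor $1/k$, by superadditivity. The vector $V$ is a function of what is revealed. So Gibbs' inequality and (5) give
$$
a<D(Q_{V|Y}\|\pi)\le(1/k+b^{-1/2})(b+\log n)+\tilde O(\sqrt b).
$$
Choosing $a$ equal to the right side proves (14).

Now cap all counts at $q$. This preserves the chain $V'\to V\to Y$, the density bound and (14). Put $\mathsf g=\log q/\log(1/\theta)$. By Lemma 8, the factors of $(V',V)$ and of $(V,Y)$ are dissipative with
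$$
\alpha_1\sim\frac{k}{k-1}\,\mathsf g\qquad\text{and}\qquad\alpha_2\sim k\,\mathsf g,
$$
respectively.

Lemma 10 gives a list of double logarithmic size at most $(1+o(1))\alpha_1b$. It contains a law $R$ for which $\nu=P_V\mathbb 1\{P_V\le e^\Delta R\}$ has mass $1-o(1)$, where now $\Delta=\tilde O(b/\omega)$. Apply Lemma 9 to $V\to Y$, with this $R$ and $\mu=P_V$. By (14) and part (b), the marginal in part (a) misses only $o(1)$ of $P_Y$ on $\{\max_ty_t<q\}$. Its list has double logarithmic size at most
$$
\alpha_2a+\tilde O(\alpha_2\Delta)=(1+o(1))\,\mathsf g\,b.
$$
Take the union over $R$, restrict to $\{\max_ty_t<q\}$, and choose $k$ large. ∎

### E. Proof of Lemma 5

Fix a strategy. The feedback sequence $Z$ determines the input, and hence a member $r(Z)$ of the cover. Given all of $Z$, the unseen counts $Y-Z$ have law $\mathrm{Pois}((1-\eta)\Lambda)$. Split them into independent parts with means $(1-\eta)(\Lambda-\vartheta r)$ and $(1-\theta)r$. Let $V'$ be $Z$ plus the first part. The output law is then
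$$
\sum_r\nu_r*\mathrm{Pois}((1-\theta)r),\qquad\nu_r(v)=\Pr\{V'=v,\ r(Z)=r\}. \tag{15}
$$

We next bound the density of $\nu_r$. Fix $r$ and run the construction causally, with $\tilde\Lambda_t=\max(\Lambda_t,\vartheta r_t)$ in place of $\Lambda_t$. The resulting law $P^r$ of $(Z,V')$ agrees with the true law on $\{r(Z)=r\}$. Given the past, $V'_t$ is Poisson with mean $\theta r_t+\delta_t$, where $\delta_t=\tilde\Lambda_t-r_t$. Put
$$
\Xi=\prod_t(1+u_t)^{V'_t}e^{-\delta_t},\qquad u_t=\frac{\delta_t}{\theta r_t}.
$$
The $u_t$ are bounded. For a fixed integer $j\ge1$, the conditional $j$-th moment of the $t$-th factor is
$$
\exp\big\{\theta r_t[(1+u_t)^{j+1}-1-(j+1)u_t]\big\}\le e^{C_j\delta_t^2}.
$$
Hence $\Xi^j\exp(-C_j\sum_t\delta_t^2)$ has mean at most one. With $b'=(\mathsf B+C_j\rho+\log n)/j$, Markov's inequality gives
$$
\Pr\{r(Z)=r,\ \Xi>e^{b'}\}\le e^{-\mathsf B}/n.
$$
Moreover,
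$$
P^r(z,v)=\Xi\cdot\mathrm{Pois}(\theta r)(v)\cdot\prod_tP^r(z_t|v_t,z^{t-1}),
$$
and the last product sums to one over $z$. After discarding total mass $1/n$ from (15), we therefore have $\nu_r\le e^{b'}\mathrm{Pois}(\theta r)$ for every $r$. This statement survives averaging over strategies, so it also holds for randomized encoders.

Discard each $\nu_r$ of mass below $e^{-\mathsf B}/n$. The others, once normalized, satisfy the hypothesis of Lemma 11 with
$$
b=b'+\mathsf B+\log n.
$$
Approximate them by that lemma, and round their masses down to multiples of $e^{-\mathsf B}/n$. Since $\Pr\{\max_tY_t\ge q\}\le2n\bar\lambda^q/q!=o(1)$, every output law is within $o(1)$ of one of at most
$$
\prod_r\big[(ne^{\mathsf B}+1)\,|\mathcal L_r|\big]
$$
measures.

Distinct messages satisfy $\|P_i-P_{i'}\|_1\ge2(1-\lambda_1-\lambda_2)$, so they cannot share an approximation. For every fixed $\epsilon'>0$, this gives
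$$
\log\log N_\eta\le\mathsf B+1+(1+\epsilon')\,b\,\frac{\log\log n}{\log(1/\theta)}.
$$
The term $\mathsf B+1$ is negligible against $\mathsf B\log\log n$. Taking $j$ large and $\epsilon'$ small proves the lemma. ∎

## IV. Conclusion

We studied DIF over the DTPC with ISI and positive dark current when the feedback link misses a fixed fraction of the counts. For $K\le n$ and $n^c\le\mathsf C_n\le n^{1-c}$, the order of $\log\log N$ is $\mathsf C_n\log\log n$. For binomial taps with $K=\lfloor n^\kappa\rfloor$ and $0<\kappa<1$, the constant is $1/\log(1/\eta)$. It is attained by a deterministic scheme that draws its randomness only from rare bursts of dark counts.

We have not determined the constant for general taps, and flat taps are the simplest open case. Channels without dark current, and detection probabilities that tend to one with the block length, are also not covered.
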